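\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Had}{\mathcal{H}_{ad}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
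\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Synthesizing every smooth drift by averaging the Kelvin force on field-aligned particles with anisotropic drag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
A magnetic particle with isotropic drag moves along the gradient of a subharmonic function, so no actuation of external magnets produces a converging drift. We show that any nonzero anisotropy of the drag removes this obstruction, for axisymmetric particles that align instantaneously with the field $\bH$ and feel the force $\nabla|\bH|^q$, $1\le q\le2$. For every bounded region there is an array of $6$ fixed dipoles in two dimensions, or $15$ in three, such that every vector field of class $\rH^6$ is exactly a time average of the particle velocities generated by the array. The array depends on the region and on the particle, but not on the target field, and the intensities are bounded in terms of the norm of the target. For the eight dipoles used by Antil, Nochetto and Venegas, the same holds in all sufficiently small subdomains. This gives weak tracking in a small moving subdomain within sufficiently wide box constraints. As an application, we study magnetic drug delivery. With a suitable fixed array and unrestricted intensities, the concentration can follow any continuous path of nonnegative densities of constant mass issuing from its initial value, to any accuracy in $\rL^1$ and uniformly in time, even if the boundary absorbs the drug.

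\medskip
\noindent\textbf{AMS subject classification}\quad 93B05, 93C20, 49J45, 35Q84, 78A30

\section{Introduction}

Magnetic drug targeting, magnetic tweezers and many lab-on-a-chip devices use distant magnets to move small particles through a viscous medium. In a dilute suspension all particles respond to the same field. The operator therefore controls a velocity field, and would like to know which velocity fields are available.

In a region without sources the magnetic field $\bH$ is free of curl and divergence. Up to a constant, the Kelvin force on a particle is $\nabla|\bH|^2$ if its moment is induced linearly, and $\nabla|\bH|$ if the moment is aligned with the field and has fixed magnitude. Antil, Nochetto and Venegas \cite{ANV1} asked how a desired vector field $\ff$ can be approximated by $\nabla|\bH|^2$ in a moving subdomain, when $\bH$ is produced by finitely many fixed dipoles with bounded intensities. They analyzed and discretized a least squares formulation, and they extended it to movable dipoles in \cite{ANV2}.

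The basic obstacle, stressed in \cite{ANV2}, is Earnshaw's theorem in the form $\Delta|\bH|^2\ge0$. This inequality is preserved by averaging, so rapid switching of the magnets does not help. The average force remains a gradient with nonnegative divergence. It cannot rotate a cloud of particles, compress it, or hold it against diffusion.

The step from force to velocity, however, involves the shape of the particle. An axisymmetric body with axis $\boldsymbol n$ has a mobility tensor proportional to $\I+\kappa\boldsymbol n\boldsymbol n^\top$, where $1+\kappa>0$ is the ratio of its axial to its transversal mobility. For a sphere $\kappa=0$, and for a slender rod $\kappa$ is close to $1$ \cite{KK}. If the axis follows the field, as it does for magnetic rods in slowly varying fields, the velocity is
\begin{equation}\label{eq:v}
\bv(\bH)=\Big(\I+\kappa\frac{\bH\bH^\top}{|\bH|^2}\Big)\nabla|\bH|^q ,
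\end{equation}
with $q=2$ or $q=1$. We take \eqref{eq:v} as our model and allow all $q\in[1,2]$. It neglects inertia, particle interactions and the time needed for alignment. The model of \cite{ANV1} is the case $q=2$, $\kappa=0$.

The question of this paper is which fields $\ff$ are time averages of \eqref{eq:v} for one fixed array of dipoles. We prove the following dichotomy in dimensions $d=2,3$.
\begin{quote}
\emph{If $\kappa=0$, every average is the gradient of a subharmonic function. If $\kappa\neq0$, then for every bounded region there is an array of $6$ dipoles ($d=2$) or $15$ dipoles ($d=3$) for which every $\ff\in\rH^6(\R^d)$ is exactly an average in that region, with intensities at most $C\|\ff\|_{\rH^6}^{1/q}$.}
\end{quote}
Thus the averages of a finite dimensional family of velocity fields fill a neighborhood of zero in a Sobolev space. Strong or complicated targets call for stronger or more elaborate signals, but not for more magnets.

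Two mechanisms are involved. A strong uniform field fixes the direction of the mobility tensor, and a weak perturbation of it gives a divergence free force. The resulting velocity can have negative divergence, and an average over directions gives the trap $-x$. The second mechanism uses fields with one isolated zero. The velocity is singular at the zero, and the singularity is elliptic, so that moving the zero around resolves all spatial scales. This produces $\ff$ with weights of both signs. The trap is what allows us to make the weights nonnegative, so that they can be read as fractions of time.

Earlier work on focusing by time dependent fields pursues particular goals. Shapiro \cite{Sh} studied numerically how to create a hot spot on average, and Komaee and Shapiro \cite{KS} steered a spot while limiting its spreading. Nacev et al.\ \cite{Na} concentrated ferromagnetic rods at a central target, using pulses that act before the rods can turn. That is the regime opposite to \eqref{eq:v}. Pai, Ho and Hajimiri \cite{PHH} obtained a stable aggregation point from a dynamic field and drag. In control theory, families of vector fields generate large sets of flows through Lie brackets \cite{AC,AK}, and the Fokker--Planck equation can be steered when the entire drift is the control \cite{EKB}. To our knowledge, the synthesis of arbitrary drifts by finitely many magnets has not been obtained before.

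Three of our ingredients are borrowed. Linearizing the force with a strong uniform field is a known technique in magnetic guiding \cite{Bl}. Moving a field-free point to gain spatial resolution is the principle of magnetic particle imaging \cite{GW}, and it has been used to address individual micromachines \cite{RSG}. Replacing controls by probability measures is classical relaxation \cite{Wa}.

Section~\ref{s:avg} proves the synthesis theorem, first for nearly polynomial fields and then for dipoles (Theorem~\ref{thm:main}). Section~\ref{s:switch} converts averages into admissible controls and treats moving subdomains. Section~\ref{s:ex} verifies our hypothesis for the array of \cite{ANV1} and concludes with the transport of a drug, where alignment is only required in the limit of strong fields.

\section{Averaging and control}\label{s:avg}

Fix $d\in\{2,3\}$, $q\in[1,2]$ and $\kappa>-1$. We write $B_R(x_0)$ for open balls, $B_R=B_R(0)$ and $B=B_1$. We fix a smooth radial function $0\le\chi\le1$, equal to $1$ on $B$ and supported in $B_2$, and set $\chi_R=\chi(\cdot/R)$. Spaces of scalar and vector functions are denoted alike.

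For any $C^1$ field $\bH$, formula \eqref{eq:v} reads $\bv(\bH)=V(\bH,D\bH)$, where
\[
V(h,P)=q|h|^{q-2}\Big(\I+\kappa\frac{hh^\top}{|h|^2}\Big)P^\top h,\qquad V(0,P):=0 .
\]
For $Q\in O(d)$ let $\bg^Q(x)=Q\bg(Q^\top x)$. Then
\begin{equation}\label{eq:sym}
|\bv(\bH)|\le C|\bH|^{q-1}|D\bH|,\qquad \bv(t\bH)=t^q\bv(\bH)\quad(t\ge0),\qquad \bv(\bH^Q)=\bv(\bH)^Q .
\end{equation}
We put $\langle\bg\rangle=\int_{O(d)}\bg^Q\,dQ$, with normalized Haar measure. If $\bg$ is homogeneous of degree $j$, then $\langle\bg\rangle=\gamma|x|^{j-1}x$, where $\gamma$ is the mean of $\bg(x)\cdot x$ over the unit sphere.

As in \cite{ANV1}, an \emph{array} consists of $n_p$ dipoles with fixed positions $x_i$ and unit directions $\boldsymbol d_i$. Intensities $\ba\in\R^{n_p}$ produce the field
\[
\bH_{\ba}=\sum_{i=1}^{n_p}\alpha_i\bH_i,\qquad
\bH_i(x)=\Big(d\,\frac{(x-x_i)(x-x_i)^\top}{|x-x_i|^2}-\I\Big)\frac{\boldsymbol d_i}{|x-x_i|^d}.
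\]
Let $D$ be a nonempty bounded open set whose closure contains no $x_i$. We call the array \emph{universal in $D$}, with constant $C_D$, if for every $\ff\in\rH^6(\R^d)$ there is a nonnegative Borel measure $\nu$ on $[-1,1]^{n_p}$ such that
\begin{equation}\label{eq:univ}
\ff(x)=\int\bv(\bH_{\ba})(x)\,d\nu(\ba)\quad\forall x\in D,\qquad \int d\nu\le C_D\|\ff\|_{\rH^6}.
\end{equation}

To interpret this, let $M>0$ satisfy $M^q\ge C_D\|\ff\|_{\rH^6}$. Push $M^{-q}\nu$ forward by $\ba\mapsto M\ba$ and add an atom at $\ba=0$ to obtain a probability measure $\mu^M$ on $[-M,M]^{n_p}$. By \eqref{eq:sym},
\begin{equation}\label{eq:mu}
\ff=\int\bv(\bH_{\ba})\,d\mu^M(\ba)\quad\text{in }D,\qquad \mu^M(\{\ba\ne0\})\le C_DM^{-q}\|\ff\|_{\rH^6}.
\end{equation}
Every Borel probability measure on a cube is the distribution of a measurable function on $(0,1)$. Hence $\ff$ is the exact time average of the velocity generated by a periodic measurable control bounded by $M$.

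The isotropic case is classical.

\begin{lemma}[isotropic drag]\label{lem:iso}
If $\kappa=0$, then every field of the form \eqref{eq:univ} is the gradient of a subharmonic function in $D$. In particular, no array is universal.
\end{lemma}
\begin{proof}
The components of $\bH_{\ba}$ are harmonic and $h\mapsto|h|^q$ is convex. Hence $\int|\bH_{\ba}|^q\,d\nu$ is subharmonic, and its gradient is $\ff$.
\end{proof}

For the rest of this section we assume $\kappa\ne0$.

\subsection{Problem 1: Nearly polynomial fields}

Let $\cP$ be the space of gradients of harmonic polynomials of degree at most $3$, with a fixed norm $|\cdot|$. Its dimension is $6$ for $d=2$ and $15$ for $d=3$. We set
\[
X=\rH^6(B),\qquad m=d+q-1\in[2,4],\qquad s=6-m>d/2 .
\]
A \emph{regular sum} is a finite sum $\sum_j\lambda_j\bv(p_j)$, where $\lambda_j\ge0$ and the fields $p_j\in\cP$ have no zeros in $\overline B$. Let $\cC$ be the closure of the set of regular sums in $C^6(\overline B)$.

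\begin{lemma}[fields without zeros]\label{lem:reg}
The fields $x$ and $-x$ belong to $\cC$. If $d=3$, so does $|x|^2x$.
\end{lemma}
\begin{proof}
The set $\cC$ is a closed convex cone invariant under $O(d)$. Thus $\bg\in\cC$ implies $\langle\bg\rangle\in\cC$. Let $\phi=x_1^3-3x_1x_2^2$. For $p=e_1+t\nabla\phi$ we have $|p|^q=1+3qt(x_1^2-x_2^2)+O(t^2)$, so that in $C^6(\overline B)$
\[
\bv(p)=6qt\big((1+\kappa)x_1e_1-x_2e_2\big)+O(t^2).
\]
Dividing by $|t|$ and letting $t\to0^\pm$ gives $\pm((1+\kappa)x_1e_1-x_2e_2)\in\cC$. The averages of these two fields are $\pm\kappa x/d$.

For $d=3$ take $p=e_3+t\nabla\phi$ and $\psi=(x_1^2+x_2^2)^2$. Then $|p|^2=1+9t^2\psi$. Since $e_3\cdot\nabla\psi=0$, we get $\bv(p)=\frac92qt^2\nabla\psi+O(t^3)$. Hence $\nabla\psi\in\cC$, and $\langle\nabla\psi\rangle$ is a positive multiple of $|x|^2x$ because $x\cdot\nabla\psi=4\psi$.
\end{proof}

Next we consider a field with an isolated zero. Let $S=\operatorname{diag}(1,-1)$ if $d=2$ and $S=\operatorname{diag}(1,1,-2)$ if $d=3$. The field $y\mapsto Sy$ belongs to $\cP$ and has velocity
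\[
\bN(y)=\nabla|Sy|^q+\kappa\,g(y)Sy,\qquad g(y)=q|Sy|^{q-4}\,y^\top S^3y .
\]
This is smooth for $y\neq0$ and homogeneous of degree $q-1$. With $S_Q=QSQ^\top$, the field $S_Q(x-a)$ has velocity $\bN^Q(x-a)$.

\begin{lemma}[velocity near a zero]\label{lem:ker}
Neither $\operatorname{curl}\bN$ nor $\di\bN$ is a polynomial. Moreover, $\langle\bN\rangle=\gamma_0|y|^{q-2}y$, where $\gamma_0>0$ if $d=3$.
\end{lemma}
\begin{proof}
The derivatives of $\bN$ are homogeneous of degree $q-2\le0$. A polynomial with this homogeneity is constant, and it is zero if $q<2$. We use
\[
\nabla g=2q|Sy|^{q-4}S^3y+q(q-4)|Sy|^{q-6}(y^\top S^3y)\,S^2y .
\]
\begin{enumerate}[1.-]
\item \textit{Curl:} Put $\sigma=d-1$. At $y=e_1+te_d$,
\[
\partial_1N_d-\partial_dN_1=\kappa(-\sigma t\,\partial_1g-\partial_dg)
=\kappa qt\big((2-q)\sigma+(4-q)\sigma^2+2\sigma^3\big)+O(t^3),
\]
which is not constant.

\item \textit{Divergence:} Since $\tr S=0$,
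\[
\frac{\di\bN}{q|Sy|^{q-2}}=\tr S^2+(q-2+2\kappa)\frac{|S^2y|^2}{|Sy|^2}+\kappa(q-4)\frac{(y^\top S^3y)^2}{|Sy|^4}.
\]
At $y=e_1$ the right side equals $\tr S^2-(1+\kappa)(2-q)$. At a point $y\neq0$ with $y^\top S^3y=0$ it equals $\tr S^2+(q-2+2\kappa)\lambda$ for some $\lambda>0$. If $q=2$, these two values differ. If $q<2$ and the first value is zero, then $1+\kappa\ge\tr S^2\ge2$, and the second value is positive.

\item \textit{Sign of $\gamma_0$:} Let $d=3$. On the unit sphere $t=|y_3|$ is uniformly distributed in $[0,1]$, and
\[
\bN\cdot y=q(1+3t^2)^{q/2}(1+\kappa\omega),\qquad \omega=\frac{(1-3t^2)(1-9t^2)}{(1+3t^2)^2}.
\]
We have $-\frac18\le\omega\le1$, because
\[
1-\omega=\frac{18t^2(1-t^2)}{(1+3t^2)^2},\qquad 1+8\omega=\frac{9(1-5t^2)^2}{(1+3t^2)^2}.
\]
This settles the case $-1<\kappa<0$. For $\kappa>0$, note that $\omega<0$ only on $(1/3,1/\sqrt3)$. This interval is shorter than $1/4$, and on it $(1+3t^2)^{q/2}\le2$. Since $\omega>0.8$ on $(0,1/10)$, we obtain $\int_0^1(1+3t^2)^{q/2}\omega\,dt\ge0.08-\frac1{16}>0$.\qedhere
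\end{enumerate}
\end{proof}

We now superpose translates and rotations of $\bN$. For $R\geq1$, let $Y_R$ be the space of continuous maps $Q\mapsto w_Q$ from $O(d)$ into $\rH^s(\R^d)$ such that each $w_Q$ is real and supported in $\overline B_{2R}$. It carries the norm $\max_Q\|w_Q\|_{\rH^s}$, and its elements are bounded functions of $(Q,a)$. Define
\[
\cT w(x)=\int_{O(d)}\int_{\R^d}\bN^Q(x-a)\,w_Q(a)\,da\,dQ .
\]
The next lemma shows that $\cT:Y_R\to X$ is bounded. It will also control perturbations of $\cT$.

\begin{lemma}[homogeneous kernels]\label{lem:op}
Let $R\ge1$. Let $F(x,a,y)$ be smooth for $x,a\in \overline B_{3R}$ and $y\neq0$, and positively homogeneous of degree $q-1$ in $y$. Let $[F]$ be its $C^{23}$ norm on the set where $1\le|y|\le2$. If $w\in\rH^s(\R^d)$ is supported in $\overline B_{2R}$, then
\[
\Big\|\int F(\cdot,a,\cdot-a)\,w(a)\,da\Big\|_X\le C_R\,[F]\,\|w\|_{\rH^s}.
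\]
\end{lemma}
\begin{proof}
Suppose first that $F=F(y)$. Since $|x-a|\le3R$, we may replace $F$ by $\chi_{3R}F$. For $y\ne0$ we have $\chi_{3R}(y)=\sum_{j\ge0}\phi(2^jy)$, where $\phi=\chi_{3R}-\chi_{3R}(2\,\cdot)$ is supported in an annulus. By homogeneity,
\[
|\widehat{\chi_{3R}F}(\xi)|\le\sum_{j\ge0}2^{-jm}|\widehat{\phi F}(2^{-j}\xi)|
\le C\|F\|\sum_{j\ge0}\frac{2^{-jm}}{(1+2^{-j}|\xi|)^{5}}\le \frac{C\|F\|}{(1+|\xi|)^{m}},
\]
where $\|F\|$ is the $C^5$ norm on $1\le|y|\le2$ and we used $0<m<5$. Thus convolution with $\chi_{3R}F$ maps $\rH^s$ to $\rH^6$ with norm at most $C\|F\|$.

In general, multiply $F$ by cutoffs in $x$ and $a$ that equal $1$ on $B_{2R}$ and are supported in $B_{3R}$. Expand the product in a Fourier series in $(x,a)$ on a cube. The coefficients $F_n(y)$, $n\in\mathbb Z^{2d}$, are homogeneous of degree $q-1$ and satisfy $\|F_n\|\le C[F](1+|n|)^{-18}$. Multiplication by the corresponding exponentials has norm at most $C(1+|n|)^6$ on $\rH^6$ and $C(1+|n|)^4$ on $\rH^s$. The series $\sum_n(1+|n|)^{-8}$ converges because $2d\le6$.
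\end{proof}

With weights of both signs, $\cT$ can be inverted.

\begin{lemma}[approximate right inverse]\label{lem:inv}
There exist $R_0\ge3$ and a bounded linear map $\cW:X\to Y_{R_0}$ such that $\|\cT\cW\ff-\ff\|_X\le\frac14\|\ff\|_X$ for all $\ff\in X$.
\end{lemma}
\begin{proof}
The proof has three steps.
\begin{enumerate}[1.-]
\item \textit{Ellipticity:} The Fourier transform of a homogeneous distribution of degree $q-1$ that is smooth away from the origin is homogeneous of degree $-m$ and smooth away from the origin \cite[Theorems 7.1.16 and 7.1.18]{Ho}. For $\xi\ne0$ define
\[
\Gamma(\xi)=\int_{O(d)}\widehat{\bN^Q}(\xi)\,\widehat{\bN^Q}(\xi)^*\,dQ .
\]
Since $\widehat{\bN^Q}(\xi)=Q\widehat\bN(Q^\top\xi)$, we have $\Gamma(Q\xi)=Q\Gamma(\xi)Q^\top$. In particular $\Gamma(\xi)$ commutes with all orthogonal maps that fix $\xi$. Hence
\[
\Gamma(\xi)=|\xi|^{-2m}\big(\gamma_\parallel\Pi+\gamma_\perp(\I-\Pi)\big),\qquad \Pi=\xi\xi^\top/|\xi|^2 .
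\]
Here $\gamma_\parallel$ and $(d-1)\gamma_\perp$ are the means over the unit sphere of $|\Pi\widehat\bN|^2$ and $|(\I-\Pi)\widehat\bN|^2$. If $\gamma_\parallel=0$, the Fourier transform of $\di\bN$ is supported at the origin, so $\di\bN$ is a polynomial. If $\gamma_\perp=0$, the same is true of $\operatorname{curl}\bN$. By Lemma~\ref{lem:ker}, $\Gamma(\xi)$ is therefore invertible.

\item \textit{Inversion away from low frequencies:} Apply a fixed bounded extension operator to $\ff$ to obtain $\bg\in\rH^6(\R^d)$ supported in $B_2$. For $0<\epsilon\le1$ define
\[
\widehat{w_Q}=Z_Q\,\widehat\bg,\qquad Z_Q=(1-\chi_\epsilon)\,\big(\widehat{\bN^Q}\big)^*\,\Gamma^{-1}.
\]
The multiplier $Z_Q$ is smooth, satisfies $Z_Q(-\xi)=\overline{Z_Q(\xi)}$, and obeys $|\partial^\beta Z_Q|\le C_{\beta,\epsilon}(1+|\xi|)^{m-|\beta|}$ uniformly in $Q$. Thus $w_Q$ is real, depends continuously on $Q$ in $\rH^s$, and has norm at most $C_\epsilon\|\ff\|_X$. High derivatives of $Z_Q$ are integrable, so its inverse Fourier transform is rapidly decreasing away from the origin. Consequently
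\begin{equation}\label{eq:decay}
|w_Q(a)|\le C_\epsilon|a|^{-d-2}\|\ff\|_X\qquad(|a|\ge3).
\end{equation}
We claim that
\[
\int_{O(d)}\bN^Q*w_Q\,dQ=\bg-\bg_\epsilon\quad\text{in }B,\qquad \widehat{\bg_\epsilon}:=\chi_\epsilon\widehat\bg .
\]
For smooth $\bg$, the $w_Q$ are Schwartz functions whose transforms vanish near the origin, and the identity follows from the definition of $\Gamma$. The general case follows by density, using \eqref{eq:decay} and $\rH^s\subset\rL^\infty$. Since $\|\widehat\bg\|_{\rL^\infty}\le C\|\ff\|_X$, we have $\|\bg_\epsilon\|_X\le C\epsilon^{d/2}\|\ff\|_X$. Fix $\epsilon$ so that this is at most $\frac18\|\ff\|_X$.

\item \textit{Truncation:} Set $(\cW\ff)_Q=\chi_{R_0}w_Q$. For $x\in B$ and $|a|\ge3$, the derivatives of $\bN^Q(x-a)$ up to order six are bounded by $C|a|$. By \eqref{eq:decay}, the truncation changes the integral by at most $CR_0^{-1}\|\ff\|_X$ in $X$. Take $R_0$ large.\qedhere
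\end{enumerate}
\end{proof}

To make the weights nonnegative we shall add a constant to them on a large ball. The next lemma says that the velocity created in this way can be cancelled. We regard $\chi_R$ as an element of $Y_R$ that is independent of $Q$.

\begin{lemma}[cancellation of a constant weight]\label{lem:back}
The distance in $C^6(\overline B)$ from $-\cT\chi_R$ to $\cC$ tends to zero as $R\to\infty$.
\end{lemma}
\begin{proof}
Let $U=|\cdot|^q*\chi$, which is smooth and radial. By Lemma~\ref{lem:ker} and scaling,
\[
\cT\chi_R(x)=\langle\bN\rangle*\chi_R(x)=\frac{\gamma_0}qR^m\,(\nabla U)(x/R).
\]
The Taylor expansion of $U$ contains only powers of $|x|^2$. Therefore, in $C^6(\overline B)$,
\[
\cT\chi_R=\beta_1R^{m-1}x+\beta_3R^{m-3}|x|^2x+O(R^{m-5}),
\]
where $\beta_3$ is a positive multiple of $\gamma_0\Delta^2U(0)$. The remainder tends to zero because $m\le4$. The negative of the first term lies in $\cC$ by Lemma~\ref{lem:reg}.

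It remains to treat the cubic term. If $q=2$, then $U$ is quadratic and $\beta_3=0$. If $d=2$ and $q<2$, then $m<3$ and the term tends to zero. If $d=3$, then $\Delta|y|^q=q(q+1)|y|^{q-2}$ is superharmonic, so $\Delta^2U\le0$. Since $\gamma_0>0$, we get $\beta_3\le0$, and $-\beta_3|x|^2x\in\cC$ by Lemma~\ref{lem:reg}.
\end{proof}

Dipoles reproduce polynomial fields only approximately. It is therefore essential that the following statement tolerates a perturbation of fixed size, independent of $\ff$.

\begin{theorem}[synthesis by nearly polynomial fields]\label{thm:poly}
Let $\kappa\ne0$. There exist $\delta,C>0$, depending only on $d,q,\kappa$, with the following property. Let $L:\cP\to C^\infty(\R^d;\R^d)$ be linear and satisfy
\begin{equation}\label{eq:L}
\|Lp-p\|_{W^{24,\infty}(\R^d)}\le\delta|p|\qquad\forall p\in\cP .
\end{equation}
Then for every $\ff\in X$ there is a nonnegative measure $\nu$ on the closed unit ball of $\cP$, of mass at most $C\|\ff\|_X$, such that $\ff=\int\bv(Lp)\,d\nu(p)$ at every point of $B$.
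\end{theorem}
\begin{proof}
We divide the argument into four steps.
\begin{enumerate}[1.-]
\item \textit{Choice of constants:} Fix $\eta>0$ such that $\|\bg\|_X\le6\eta$ implies $|\cW\bg|\le1$ pointwise. By Lemma~\ref{lem:back} there are $R\ge2R_0$ and a regular sum $\br=\sum_j\lambda_j\bv(p_j)$ with
\begin{equation}\label{eq:eta}
\|\cT\chi_R+\br\|_X\le\eta .
\end{equation}
These objects do not depend on $L$. From now on constants may depend on them.

\item \textit{Placing the zero:} Let $E(x)$ be the matrix whose columns are the fields $Le_i$, and let $\ell_Q$ be the image under $L$ of the field $S_Qx$. For small $\delta$ the matrix $E$ is invertible everywhere. For $a\in \overline B_{3R}$ define $p_{Q,a}\in\cP$ and $\bH_{Q,a}=Lp_{Q,a}$ by
\[
p_{Q,a}(x)=S_Qx-E(a)^{-1}\ell_Q(a),\qquad \bH_{Q,a}(x)=\ell_Q(x)-E(x)E(a)^{-1}\ell_Q(a).
\]
Then $|p_{Q,a}|\le C$ and $\bH_{Q,a}(a)=0$. Hence $\bH_{Q,a}(x)=G(x,a)(x-a)$, where
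\[
G(x,a)=\int_0^1P\big(a+t(x-a),a\big)\,dt,\qquad P(x,a)=D\bH_{Q,a}(x).
\]
By \eqref{eq:L}, both $G$ and $P$ differ from $S_Q$ by at most $C\delta$ in $C^{23}(\overline B_{3R}\times \overline B_{3R})$, uniformly in $Q$.

\item \textit{Perturbation of $\cT$:} For $w\in Y_R$ put
\[
\cT_Lw(x)=\int_{O(d)}\int_{\R^d}\bv(\bH_{Q,a})(x)\,w_Q(a)\,da\,dQ .
\]
The kernel of $\cT_L-\cT$ is $F_Q(x,a,x-a)$, with
\[
F_Q(x,a,y)=V\big(G(x,a)y,P(x,a)\big)-V(S_Qy,S_Q).
\]
This function is homogeneous of degree $q-1$ in $y$. For small $\delta$ we have $|Gy|\ge|y|/2$, so $F_Q$ is smooth for $y\ne0$ and $[F_Q]\le C\delta$. Lemma~\ref{lem:op} gives $\|\cT_L-\cT\|_{Y_R\to X}\le C\delta$.

Since the $p_j$ have no zeros in $\overline B$, the sum $\br_L=\sum_j\lambda_j\bv(Lp_j)$ satisfies $\|\br_L-\br\|_X\le C\delta$ for small $\delta$. By Lemma~\ref{lem:inv} and \eqref{eq:eta} we can thus fix $\delta$ so that
\[
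\|\cT_L\cW-\mathrm{Id}\|_{X\to X}\le\tfrac12,\qquad \|\cT_L\chi_R+\br_L\|_X\le2\eta .
\]

\item \textit{A nonnegative solution:} Let $\|\ff\|_X\le\eta$. By a Neumann series, the equation
\[
\cT_L\cW\bg=\ff-\cT_L\chi_R-\br_L
\]
has a solution with $\|\bg\|_X\le6\eta$. Then $|\cW\bg|\le1$, and $\cW\bg$ is supported in $\overline B_{2R_0}$, where $\chi_R=1$. The weight $w=\chi_R+\cW\bg$ therefore satisfies
\[
0\le w\le2,\qquad \ff=\cT_Lw+\br_L .
\]
Both sides of the last identity are continuous, so it holds at every point of $B$.

Let $\nu$ be the sum of the atoms of mass $\lambda_j$ at $p_j$ and of the image of $w_Q(a)\,da\,dQ$ under $(Q,a)\mapsto p_{Q,a}$. Then $\nu$ represents $\ff$, and its mass and support are bounded independently of $\ff$ and $L$. By the homogeneity in \eqref{eq:sym}, we can move $\nu$ to the unit ball of $\cP$ at the cost of a fixed factor in the mass. A general $\ff$ is handled by multiplying $\nu$ by a constant.\qedhere
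\end{enumerate}
\end{proof}

\begin{remark}[the planar kernel]
For $d=q=2$, in complex notation, $\bN(z)=(2+\kappa)z+\kappa\bar z^2/z$. The first term is the repulsion present for spheres. The second is $2\pi\kappa$ times a fundamental solution of $\partial_{\bar z}^3$. This explains why its translates generate all smooth fields.
\end{remark}

\subsection{Problem 2: Dipole arrays}

We need a Runge type property of dipoles, which is proved by the usual duality argument.

\begin{lemma}[approximation by dipoles]\label{lem:runge}
Let $K\subset\R^d$ be compact with connected complement, and let $\mathcal O\subset\R^d\setminus K$ be open and nonempty. Every $p\in\cP$ can be approximated uniformly on $K$, together with its derivatives up to any given order, by fields of arrays located in $\mathcal O$.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, it suffices to show that a vector distribution $\Lambda$ supported in $K$ which annihilates these fields also annihilates $\cP$. Let $\Phi$ be the fundamental solution of $\Delta$, and put $\psi=\Phi*\di\Lambda=\sum_j\partial_j\Phi*\Lambda_j$. This is harmonic outside $K$ and tends to zero at infinity.

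The field $\bH_i$ is a constant multiple of $\nabla(\boldsymbol d_i\cdot\nabla\Phi)(x-x_i)$. Its pairing with $\Lambda$ is therefore a nonzero multiple of $\boldsymbol d_i\cdot\nabla\psi(x_i)$. Thus $\nabla\psi=0$ in $\mathcal O$, and $\psi=0$ outside $K$ by analyticity. For a harmonic polynomial $h$ we conclude that $\Lambda(\nabla h)=-(\Delta\psi)(h)=-\psi(\Delta h)=0$.
\end{proof}

The second order Taylor polynomial of $y\mapsto\bH_i(x_0+y)$ belongs to $\cP$. We say that the array has \emph{full rank at $x_0$} if these $n_p$ polynomials span $\cP$. We can now prove the main result.

\begin{theorem}[exact synthesis by fixed dipoles]\label{thm:main}
Let $d\in\{2,3\}$, $q\in[1,2]$, $\kappa>-1$ and $\kappa\ne0$.
\begin{enumerate}[(i)]
\item For every nonempty bounded open set $D$ there is an array that is universal in $D$ and has $6$ dipoles if $d=2$, and $15$ dipoles if $d=3$.
\item Let $K$ and $\mathcal O$ be as in Lemma~\ref{lem:runge}, and let $\overline D$ lie in the interior of $K$. Then some finite array located in $\mathcal O$ is universal in $D$.
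\item Let a given array have full rank at every point of a compact set $K$ containing no dipole. Then there are $r_0,C_0>0$ such that the array is universal in $B_{r_0}(x_0)$, with constant $C_0$, for all $x_0\in K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Translations and dilations map arrays to arrays and preserve universality, with a different constant. We prove (ii), (iii) and (i) in this order.
\begin{enumerate}[1.-]
\item \textit{Prescribed location:} We may assume $K\subset B$. Let $\zeta$ be a smooth cutoff, supported in the interior of $K$ and equal to $1$ near $\overline D$. Apply Lemma~\ref{lem:runge} to a basis of $\cP$ and extend linearly. This gives an array in $\mathcal O$ and a linear map $p\mapsto\ba(p)$ such that
\[
Lp=p+\zeta\,(\bH_{\ba(p)}-p)
\]
satisfies \eqref{eq:L}. In $D$ we have $\bv(Lp)=\bv(\bH_{\ba(p)})$. Push the measure of Theorem~\ref{thm:poly} forward by $p\mapsto\ba(p)$ and rescale it into $[-1,1]^{n_p}$ by homogeneity. This proves (ii).

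\item \textit{Given array:} The map from $\ba$ to the Taylor polynomial at $x_0$ is onto $\cP$ and depends continuously on $x_0\in K$. It therefore has right inverses that are bounded uniformly in $x_0$. For $0<r\le1$ we can thus choose $\ba(p)$, linear in $p$, such that $|\ba(p)|\le Cr^{-2}|p|$ and the second order Taylor polynomial of $y\mapsto\bH_{\ba(p)}(x_0+y)$ is $p(y/r)$. For small $r$, Taylor's theorem gives
\[
\|\bH_{\ba(p)}(x_0+r\,\cdot)-p\|_{C^{24}(\overline B_2)}\le Cr|p|,
\]
uniformly in $x_0$. Hence $Lp=p+\chi\,(\bH_{\ba(p)}(x_0+r\,\cdot)-p)$ satisfies \eqref{eq:L} for some $r=r_0$ independent of $x_0$. For $x\in B$ we have $\bv(Lp)(x)=r_0\,\bv(\bH_{\ba(p)})(x_0+r_0x)$. Applying Theorem~\ref{thm:poly} to $r_0\ff(x_0+r_0\,\cdot)$ and rescaling as in step~1 proves (iii).

\item \textit{Number of dipoles:} By Lemma~\ref{lem:runge} with $K=\{0\}$, the Taylor polynomials at $0$ of dipole fields span a dense subspace of $\cP$, hence all of it. Select $\dim\cP$ dipoles whose polynomials form a basis. By (iii) this array is universal in a ball $B_{r_0}$. Dilating until the ball contains $D$ proves (i).\qedhere
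\end{enumerate}
\end{proof}

\begin{remark}[dependence on $\kappa$]
One array cannot serve for all $\kappa\neq0$. Let $q=2$, fix an array, and let $0\le\phi\in C_c^\infty(D)$ be nonzero. The quantity $-\int\bv(\bH)\cdot\nabla\phi$ is continuous in $(\bH,\kappa)$. At $\kappa=0$ it equals $2\int\phi|D\bH|^2$, which is positive on the unit sphere of the span of the $\bH_i$. It stays positive there for small $|\kappa|$, and then $-x$ is not an average.
\end{remark}

\section{Discretization by switching}\label{s:switch}

We now replace measures by controls in the admissible set of \cite{ANV1}. For $T,M>0$ and $\ba_0\in[-M,M]^{n_p}$, let
\[
\Had=\big\{\ba\in\rH^1(0,T):\ \ba(0)=\ba_0,\ \ \ba(t)\in[-M,M]^{n_p}\ \ \forall t\in[0,T]\big\}.
\]
The following is a standard fact of relaxation theory \cite{Wa}.

\begin{lemma}[switching]\label{lem:switch}
Let $\Psi$ be a continuous map from $[-M,M]^{n_p}$ to a Hilbert space $Z$. Let $\mu_t$ be probability measures on $[-M,M]^{n_p}$, piecewise constant in $t$. Then there are $\ba_n\in\Had$ such that $\Psi(\ba_n(\cdot))$ converges to $t\mapsto\int\Psi\,d\mu_t$ weakly in $\rL^2(0,T;Z)$.
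\end{lemma}
\begin{proof}
Split $[0,T]$ into intervals of length at most $1/n$ on which $\mu_t$ is constant. On each of them, replace $\mu_t$ by a probability measure with finitely many atoms, changing $\int\Psi\,d\mu_t$ by at most $1/n$. Let the control visit these atoms for the corresponding fractions of the interval. Join $\ba_0$ and the successive values linearly, on a set of times of measure at most $1/n$. Then $\Psi(\ba_n)-\int\Psi\,d\mu_t$ is bounded and its primitive in time is $O(1/n)$, which implies weak convergence to zero.
\end{proof}

On a bounded open set away from the dipoles, the map $\ba\mapsto\bv(\bH_{\ba})$ is continuous into $\rL^2$. Indeed, if $\bH_{\ba}\not\equiv0$, its zero set is null by analyticity, and dominated convergence applies. If $\bH_{\ba}\equiv0$, we use the bound in \eqref{eq:sym}.

\begin{theorem}[tracking in a moving subdomain]\label{thm:moving}
Assume the hypotheses of Theorem~\ref{thm:main}(iii). Let $x_C:[0,T]\to K$ be continuous. Let $D_t\subset B_{r_0/2}(x_C(t))$ be such that $\Sigma=\{(x,t):x\in D_t\}$ is measurable. If $\ff\in C([0,T];\rH^6(\R^d))$ and $C_0\max_t\|\ff(t)\|_{\rH^6}\le M^q$, then there are $\ba_n\in\Had$ such that
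\[
\bv(\bH_{\ba_n})\rightharpoonup\ff\qquad\text{weakly in }\rL^2(\Sigma).
\]
\end{theorem}
\begin{proof}
Partition $[0,T]$ so finely that $D_t\subset B_{r_0}(x_C(t_j))$ for $t\in[t_j,t_{j+1})$. On this interval let $\mu_t$ be the measure \eqref{eq:mu} that represents $\ff(t_j)$ in that ball. Apply Lemma~\ref{lem:switch} with $\Psi(\ba)=\bv(\bH_{\ba})$ and $Z$ the $\rL^2$ space on the union of the balls. It shows that the piecewise constant interpolant of $\ff$ is a weak limit in $\rL^2(\Sigma)$ of admissible velocities. These interpolants converge to $\ff$ as the partition is refined. The admissible velocities form a bounded set, and the weak topology is metrizable on its weak closure, so a diagonal sequence converges to $\ff$.
\end{proof}

\begin{remark}[weak versus strong tracking]
The convergence is weak and the switching rates are unbounded. We do not claim that the least squares functional of \cite{ANV1} becomes small. Section~\ref{s:drug} shows that the drug concentration responds only to the average.
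\end{remark}

\section{Examples}\label{s:ex}

\subsection{Eight dipoles around a disc}

The experiments of \cite{ANV1} take place in the unit disc. They use eight radially directed dipoles, equally spaced on the circle of radius $1.2$.

\begin{lemma}[radial dipoles]\label{lem:radial}
Let $d=2$. An array of at least seven radially directed dipoles, at distinct points of a circle, has full rank at every point inside the circle.
\end{lemma}
\begin{proof}
In complex notation, let the circle be $|\zeta|=\varrho$ and the positions be $z_i$. Then $\overline{\bH_i}(z)=\pm\varrho^{-1}z_i(z-z_i)^{-2}$, and $\cP$ consists of the conjugates of complex polynomials of degree at most two.

Suppose that the rank is not full at $z_0$. Then a nontrivial real linear functional of the value and the first two derivatives at $z_0$ annihilates every $\overline{\bH_i}$. Equivalently, there is a nonzero complex polynomial $P$ of degree at most two such that
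\[
\operatorname{Re}h(z_i)=0\quad\forall i,\qquad h(\zeta)=\frac{\zeta P(\zeta)}{(\zeta-z_0)^4}.
\]
On the circle, $|\zeta-z_0|^8\operatorname{Re}h=\operatorname{Re}\big(\zeta P(\zeta)(\bar\zeta-\bar z_0)^4\big)$ is a trigonometric polynomial of degree at most three. It has seven zeros, so it vanishes identically. But $h$ is holomorphic outside the circle and vanishes at infinity. The maximum principle gives $h=0$, a contradiction.
\end{proof}

Hence, for every $\kappa\ne0$, Theorems~\ref{thm:main}(iii) and \ref{thm:moving} apply to the array of \cite{ANV1}, with $K$ the closed unit disc. We have not computed $r_0$, and we do not claim that it covers the radius $0.2$ used there.

\subsection{Application: Transport of a drug}\label{s:drug}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain. Thermal motion spoils the alignment where the field is weak, and the diffusion tensor may depend on the field. We therefore consider
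\begin{equation}\label{eq:pde}
\partial_tc+\di\big(-A(\bH)\nabla c+c\,\bu+c\,\bb(\bH)\big)=0\quad\text{in }\Omega\times(0,T),\qquad \bb(\bH)=\MM(\bH)\nabla|\bH|^q,
\end{equation}
with $c(0)=c_0\in\rL^2(\Omega)$ and a given velocity $\bu\in\rL^\infty(\Omega\times(0,T))$. The boundary condition is either $c=0$, as in \cite{ANV1}, or zero total flux, as in \cite{ANV2}.

We assume that the symmetric matrix $A$ is continuous, bounded and uniformly positive definite on $\R^d$. The matrix $\MM$ is bounded, continuous on $\R^d\setminus\{0\}$, and satisfies
\begin{equation}\label{eq:soft}
\lim_{t\to\infty}\MM(th)=\I+\kappa\frac{hh^\top}{|h|^2}\qquad\forall h\ne0 .
\end{equation}
We set $\bb=0$ where $\bH=0$. The law $\bb=\bv$ is a special case.

Let $\mathcal V=\rH^1_0(\Omega)$ or $\rH^1(\Omega)$, according to the boundary condition. Given bounded coefficients $(A,\bb)$ on $\Omega\times(0,T)$ with $A$ uniformly elliptic, let $c[A,\bb]\in\rL^2(0,T;\mathcal V)\cap\rH^1(0,T;\mathcal V')$ be the unique weak solution of the equation in \eqref{eq:pde} with these coefficients.

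\begin{lemma}[stability]\label{lem:stab}
Let $(A_n,\bb_n)$ be uniformly bounded and uniformly elliptic, and let them converge to $(A,\bb)$ weakly in $\rL^2(\Omega\times(0,T))$. Assume that either (a) the convergence is strong, or (b) all values $(A_n(t),\bb_n(t))$ lie in one compact subset of $\rL^2(\Omega)$. Then $c[A_n,\bb_n]\to c[A,\bb]$ in $C([0,T];\rL^2(\Omega))$.
\end{lemma}
\begin{proof}
Let $c=c[A,\bb]$ and $z_n=c[A_n,\bb_n]-c$. By the energy estimate, $z_n$ is bounded in $\rL^2(0,T;\mathcal V)\cap\rH^1(0,T;\mathcal V')$. Testing the equation for $z_n$ with $z_n$ and using Gronwall's lemma gives
\[
\max_t\|z_n(t)\|_{\rL^2}^2\le C\max_t\Big|\int_0^t\!\!\int_\Omega\bG_n\cdot\nabla z_n\Big|,\qquad \bG_n=(A-A_n)\nabla c+c\,(\bb_n-\bb).
\]
In case (a), $\bG_n\to0$ in $\rL^2$ by dominated convergence, and we are done.

In case (b), $\bG_n\rightharpoonup0$ in $\rL^2$. Take an orthonormal basis of $\rL^2(\Omega)$ consisting of fields $\psi_j\in C_c^\infty(\Omega)$, and let $\Pi_k$ be the projection onto the first $k$ of them. For almost every $t$, the set $\{\bG_n(t)\}_n$ is precompact in $\rL^2(\Omega)$ and bounded by $C\|c(t)\|_{\rH^1}$. Hence
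\[
\sup_n\|\bG_n-\Pi_k\bG_n\|_{\rL^2(\Omega\times(0,T))}\to0\qquad(k\to\infty).
\]
For fixed $k$, the coefficients $\int_\Omega\nabla z_n\cdot\psi_j=-\int_\Omega z_n\di\psi_j$ are bounded in $\rH^1(0,T)$. The functions $\mathbf 1_{(0,t)}\Pi_k\nabla z_n$, for all $n$ and $t$, thus form a precompact subset of $\rL^2(\Omega\times(0,T))$. The weak convergence of $\bG_n$ is uniform on this set. Letting first $n\to\infty$ and then $k\to\infty$ gives the assertion.
\end{proof}

For $\kappa\neq0$, Theorem~\ref{thm:main} provides arrays that satisfy the hypothesis of our last result.

\begin{theorem}[control of the concentration]\label{thm:drug}
Let the array be universal in $\Omega$, let $\ba_0\in\R^{n_p}$, and let $c_{\ba}$ solve \eqref{eq:pde} with $\bH=\bH_{\ba(t)}$ and either boundary condition.
\begin{enumerate}[(i)]
\item For every $\ff\in\rL^\infty(\Omega\times(0,T))$ there are $\ba_n\in\rH^1(0,T)$, with $\ba_n(0)=\ba_0$, such that $c_{\ba_n}\to c[A(0),\ff]$ in $C([0,T];\rL^2(\Omega))$.
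\item Suppose that $A$ is constant, $\bb=\bv$ and $\ff\in C([0,T];\rH^6(\R^d))$. If $\ba_0\in[-M,M]^{n_p}$ and $C_\Omega\max_t\|\ff(t)\|_{\rH^6}\le M^q$, then the controls in (i) can be taken in $\Had$.
\item Let $c_*\in C([0,T];\rL^1(\Omega))$ be nonnegative, have constant mass, and satisfy $c_*(0)=c_0$. For every $\varepsilon>0$ there is $\ba\in\rH^1(0,T)$, with $\ba(0)=\ba_0$, such that
\[
\max_{0\le t\le T}\|c_{\ba}(t)-c_*(t)\|_{\rL^1(\Omega)}\le\varepsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We argue in three steps.
\begin{enumerate}[1.-]
\item \textit{Arbitrary drifts:} By Lemma~\ref{lem:stab}(a), we may assume that $\ff$ is piecewise constant in time with values in $\rH^6(\R^d)$. Let $\nu_t$ and, for large $M$, $\mu^M_t$ be the measures of \eqref{eq:univ} and \eqref{eq:mu} for $\ff(t)$. Put
\[
A^M=\int A(\bH_{\ba})\,d\mu_t^M,\qquad
\bb^M=\int\bb(\bH_{\ba})\,d\mu^M_t=\int\MM(M\bH_{\ba})\nabla|\bH_{\ba}|^q\,d\nu_t .
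\]
By \eqref{eq:mu}, $|A^M-A(0)|\le CM^{-q}$. By \eqref{eq:soft}, \eqref{eq:univ} and dominated convergence, $\bb^M\to\ff$ pointwise and boundedly as $M\to\infty$. Lemma~\ref{lem:stab}(a) gives $c[A^M,\bb^M]\to c[A(0),\ff]$.

Now fix $M$. The map $\Psi(\ba)=(A(\bH_{\ba}),\bb(\bH_{\ba}))$ is continuous into $\rL^2(\Omega)$, by the argument preceding Theorem~\ref{thm:moving}. Its image of $[-M,M]^{n_p}$ is therefore compact. Lemmas~\ref{lem:switch} and \ref{lem:stab}(b) show that $c[A^M,\bb^M]$ is a limit of solutions $c_{\ba}$ with $\ba\in\Had$. A diagonal sequence proves (i).

\item \textit{Bounded intensities:} In the setting of (ii), approximate $\ff$ by its piecewise constant interpolants in time. For these, $A^M=A$ and $\bb^M$ equals the interpolant, for the given $M$. The limit $M\to\infty$ is thus not needed.

\item \textit{Following a path:} Choose $\rho$ within $\varepsilon/4$ of $c_*$ in $C([0,T];\rL^1(\Omega))$ and piecewise affine in time, with nodal values that are nonnegative, belong to $C_c^\infty(\Omega)$ and have equal mass. On a connected open set, every test function of zero mean is the divergence of a compactly supported smooth field \cite[Section III.3]{Ga}. So there is $\bJ$, piecewise constant in time with values in $C_c^\infty(\Omega)$, such that $\partial_t\rho+\di\bJ=0$.

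Let $0\le\zeta\in C_c^\infty(\Omega)$ equal $1$ on the supports of all $\rho(t)$ and $\bJ(t)$. For $\eta>0$ set
\[
\tilde c=\rho+\eta\zeta,\qquad \ff=-\bu+\frac{\bJ+A(0)\nabla\rho}{\rho+\eta}.
\]
Then $\ff$ is bounded, $\tilde c$ vanishes near $\partial\Omega$, and
\[
\partial_t\tilde c+\di\big(-A(0)\nabla\tilde c+\tilde c\,(\bu+\ff)\big)=-\eta\di\big(A(0)\nabla\zeta\big).
\]
The equation is a contraction in $\rL^1$ for both boundary conditions, as one sees by testing with a smoothed sign function. Hence
\[
\|c[A(0),\ff](t)-\tilde c(t)\|_{\rL^1}\le\|c_0-\tilde c(0)\|_{\rL^1}+\eta T\|\di(A(0)\nabla\zeta)\|_{\rL^1}.
\]
It follows that $c[A(0),\ff]$ is within $\varepsilon/2+C\eta$ of $c_*$, with $C$ independent of $\eta$. Take $\eta$ small and apply (i).\qedhere
\end{enumerate}
\end{proof}

In particular, a drug spread throughout $\Omega$ can be gathered in any interior ball and kept there until any given time, up to an arbitrarily small fraction. This requires no measurement of the concentration during the process, and it works when the boundary absorbs every particle that reaches it. The intensities in (i) and (iii) are not bounded uniformly in the accuracy.

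\begin{remark}[anisotropy is necessary]
Let $\kappa=0$, $\bb=\bv$, $\di\bu=0$ and $c=0$ on $\partial\Omega$, as in \cite{ANV1}. Suppose that $c_0\le\bar c$ for a constant $\bar c>0$, and test \eqref{eq:pde} with $(c-\bar c)_+$. The drift contributes $\int_\Omega(\bu+\bv)\cdot\nabla\psi$ to the time derivative of $\frac12\|(c-\bar c)_+\|_{\rL^2}^2$, where $\psi=\frac12(c-\bar c)_+^2+\bar c\,(c-\bar c)_+\ge0$. This contribution is nonpositive by Lemma~\ref{lem:iso}. Thus $c\le\bar c$ for every array and every control, and no focusing is possible.
\end{remark}

\end{document}
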